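\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\wopt}{w_{OPT}}

\title{Gerrymandering Unweighted Planar Graphs:\\ A Short Proof of the Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gerrymandering problem, each vertex of an $n$-vertex graph votes for one of $c$ candidates. The graph must be divided into $k$ connected districts, of unrestricted sizes, so that a favored candidate wins as many as possible. Let $\wopt$ be the largest number that can be won. For unweighted planar graphs, Dippel, Dupr\'e la Tour, Niu, Roy and Vetta showed how to win $\lfloor \wopt/O(c)\rfloor$ districts in time $O(n\log n)$. We give a short, elementary proof of their theorem. It prices each vertex by the number of pieces left by its deletion, and then needs only one count in a spanning tree and one independent set in a planar minor. The resulting algorithm runs in linear time. It wins at least $\lfloor \wopt/(6c+12)\rfloor$ districts in a connected unweighted planar graph, and an extension wins at least $\lfloor \wopt/(12c+25)\rfloor$ without the assumption of connectivity.
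\end{abstract}

\section{Introduction}\label{sec:intro}

The outcome of a district-based election depends on the map as well as on the votes. A party that draws the map may therefore gain seats without gaining a single supporter, a practice known as \emph{gerrymandering}. Cohen-Zemach, Lewenberg and Rosenschein~\cite{CLR18} cast the map drawer's task as the problem of dividing a graph into connected parts. Since the graph records which counties share a border, the planar case is of particular interest.

Dippel, Dupr\'e la Tour, Niu, Roy and Vetta~\cite{DDNRV24} began the study of approximation algorithms for this case. Their main theorem gives, up to rounding, an $O(c)$-approximation for unweighted planar graphs with $c$ candidates. Its proof reduces the problem to one about singleton districts, and then follows the degrees of the favored candidate's vertices through a sequence of graph transformations. Are these transformations needed to recognize the useful vertices? We show that they are not: one number per vertex, computed in the input graph, suffices.

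\subsection{The Gerrymandering Model}

An instance consists of a simple graph $G=(V,E)$ on $n$ vertices, an integer $k$, and a color in $\{1,\dots,c\}$ for each vertex. The colors are the candidates, and the favored one is \emph{blue}. Candidates without votes are irrelevant, so we take $c\le n$. All graphs in this paper are \emph{unweighted}, meaning that each vertex casts one vote.

A \emph{district} is a non-empty vertex set that induces a connected subgraph. It is \emph{winning} if blue occurs in it strictly more often than every other color. In particular, a blue singleton is winning. A \emph{$(k,w)$-partition} is a partition of $V$ into exactly $k$ districts, at least $w$ of them winning, and $\wopt$ is the largest $w$ for which one exists. We assume that $k$ is at least the number of components of $G$ and at most $n$, as otherwise there is no partition at all. As in the main theorem of~\cite{DDNRV24}, the district sizes are unrestricted.

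\subsection{Our Contribution}

Theorem~4.1 of~\cite{DDNRV24} states that a $(k,\lfloor \wopt/O(c)\rfloor)$-partition of an unweighted planar graph can be found in time $O(n\log n)$. We prove it from two standard facts: every simple planar graph has a vertex of degree at most five, and the blocks of a graph can be listed in linear time~\cite{HT73}. The second is used only for the running time.

\textbf{A shorter proof.} In a connected graph, let the \emph{price} of a vertex be the least number of districts in a partition that has this vertex as a singleton district. Section~\ref{sec:connected} proves two statements about prices. First, the $\lfloor \wopt/(c+2)\rfloor$ cheapest blue vertices have total price at most $k$. Second, in a connected planar graph, one sixth of any non-empty vertex set can be made singletons simultaneously, using no more districts than the total price of the set. The theorem follows by combining the two.

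By comparison, the proof in~\cite{DDNRV24} guesses the optimal value, repeatedly recolors and contracts vertices, treats non-blue vertices of degree one, of degree two or three, and of higher degree separately, and applies Markov's inequality three times. None of these steps is needed here, and planarity enters the approximation guarantee only once.

\textbf{Stronger guarantees.} Our algorithm takes time $O(n)$. For connected unweighted planar graphs it loses a factor of $6c+12$, up to rounding (Theorem~\ref{thm:connected}). The two lemmas behind the original theorem lose factors of $2c+2$ and $845$, which multiply. The original proof assumes that the graph is connected, and in Section~\ref{sec:disconnected} we remove this assumption with a factor of $12c+25$ (Theorem~\ref{thm:general}).

\subsection{Background and Related Work}

Following~\cite{CLR18}, exact algorithms and hardness results for variants of the model, largely on paths and trees, were obtained by Ito et al.~\cite{IKKO19}, Gupta et al.~\cite{GJPRS21}, Bentert et al.~\cite{BKN21} and Fraser et al.~\cite{FLS22}. Dharangutte et al.~\cite{DGHY25} and Chen et al.~\cite{CCDGHY26} gave approximation algorithms for planar districting with a different objective, the total weight covered by disjoint balanced districts.

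The closest work is that of Dippel et al.~\cite{DDNRV24}, whose proof is the only earlier one we know of. They also showed that deciding whether even one district can be won is NP-hard in unweighted planar graphs when $c$ is unbounded, which explains the rounding in the theorem. For connected graphs, they further obtained the factor $(1+\epsilon)(2c+2)$ by a much slower algorithm based on Baker's layering method and dynamic programming. For small $\epsilon$ that factor is better than ours.

Several of our ideas come from~\cite{DDNRV24}. The plan of winning only singleton districts is theirs, as is the final step of splitting districts until there are exactly $k$. Our Lemma~\ref{lem:cheap} adapts the spanning tree count in their Lemma~4.2. Our Lemma~\ref{lem:isolate} builds on their cut-and-connect and 5-coloring phases, which replace non-blue vertices of degree two or three by edges and later pass to an independent set.

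We make two changes. The price takes the place of the evolving count of non-blue leaves in their pruning phase, and it can be compared directly with the optimal partition. We also select the blue vertices \emph{before} contracting anything. Each component of the rest of the graph can then be represented by at most one edge, however many neighbors it has.

\section{A Linear Time Approximation for Connected Planar Graphs}\label{sec:connected}

We begin with connected graphs, the setting of the proof in~\cite{DDNRV24}.

\begin{theorem}\label{thm:connected}
In a connected unweighted planar graph, a $(k,\lfloor \wopt/(6c+12)\rfloor)$-partition can be computed in time $O(n)$.
\end{theorem}

For a vertex $v$ of any graph $G$, define its \emph{price} to be
\[
p(v)\;=\;1+\#\{\text{components of $G-v$ that contain a neighbor of $v$}\},
\]
and write $p(X)=\sum_{v\in X}p(v)$. If $G$ is connected then every component of $G-v$ is counted, so this agrees with the description in the introduction.

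The algorithm has three phases. \emph{Pricing} selects as many blue vertices as a budget of $k$ allows, \emph{isolating} turns a sixth of them into singleton districts, and \emph{splitting} raises the number of districts to exactly $k$.

\medskip
\noindent\textbf{Phase I: Pricing.}
Sort the blue vertices by non-decreasing price, and let $X$ be the longest prefix with $p(X)\le k$. The next lemma shows that $X$ is large. It requires neither planarity nor connectivity.

\begin{lemma}\label{lem:cheap}
Suppose an unweighted graph $G$ has a $(k,w)$-partition with $w\ge1$. Then, for each integer $0\le t\le w$, the $t$ cheapest blue vertices have total price at most $t\,(c+2)\,k/w$.
\end{lemma}

\begin{proof}
Fix $w$ winning districts of the partition and let $B$ be the set of blue vertices in them. Then $|B|\ge w$. Blue is the most frequent color in each of these districts, so together they have at most $c|B|$ vertices. Contract each of the other $k-w$ districts to a single vertex, leaving at most $c|B|+k-w$ vertices in all. The price of a vertex $v\in B$ is unchanged, because each contracted district lies inside one component of $G-v$.

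Take a rooted spanning tree of each component of the contracted graph. Deleting $v$ breaks its tree into one piece per child and at most one further piece. Hence $p(v)$ is at most two plus the number of children of $v$. No vertex has two parents, so
\[
p(B)\;\le\;2|B|+\bigl(c|B|+k-w\bigr).
\]
Since $|B|\ge w$ and $k\ge w$, the average price in $B$ is at most
\[
(c+2)+\frac{k-w}{w}\;\le\;(c+2)\Bigl(1+\frac{k-w}{w}\Bigr)\;=\;(c+2)\,\frac{k}{w}.
\]
As $t\le |B|$, the $t$ cheapest blue vertices cost at most $t$ times this average.
\end{proof}

\noindent\textbf{Phase II: Isolating.}
We cannot always make all of $X$ into singletons. In $K_{2,m}$, each vertex on the side of size two has price $2$, yet isolating both takes $m+2$ districts. Algorithm~\ref{alg:isolate} records such conflicts in a graph $H$ and avoids them.

Let $X$ be non-empty. As $G$ is connected, every component of $G-X$ has a neighbor in $X$. Call the component \emph{pendant} if it has exactly one such neighbor, and \emph{shared} otherwise.

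\begin{algorithm}[H]
\caption{Isolating}\label{alg:isolate}
\begin{algorithmic}[1]
\State \textbf{Input:} a connected planar graph $G$ and a non-empty set $X\subseteq V$
\State For each shared component $K$, choose two distinct neighbors $x_K,y_K\in X$
\State Let $H$ be the simple graph on $X$ whose edges are the pairs $x_Ky_K$
\State Find an independent set $S$ of $H$ with $|S|\ge |X|/6$\label{line:independent}
\State Start a district $\{x\}$ for each $x\in X$
\State Add each shared component $K$ to the district of a vertex in $\{x_K,y_K\}\setminus S$\label{line:attach}
\State Make each pendant component a district of its own
\State \textbf{Output:} the resulting partition of $V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:isolate}
Let $G$ be connected and planar, and let $X\subseteq V$ be non-empty. Algorithm~\ref{alg:isolate} partitions $V$ into at most $p(X)$ districts, and at least $|X|/6$ vertices of $X$ are singleton districts.
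\end{lemma}

\begin{proof}
Contracting each shared component $K$ into $x_K$ produces the edge $x_Ky_K$. So $H$ is a minor of $G$, and is therefore planar. To carry out line~\ref{line:independent}, repeatedly choose a vertex of degree at most five in what remains of $H$, put it in $S$, and delete it together with its neighbors. The set $S$ is independent, and $|S|\ge|X|/6$ because each round deletes at most six vertices.

By independence, $x_K$ and $y_K$ are never both in $S$, so line~\ref{line:attach} can be carried out. The district of each $x\in X$ is connected, since it receives only components adjacent to $x$. The vertices of $S$ receive nothing and remain singletons.

Finally, a pendant component with neighbor $x$ is also a component of $G-x$, so $x$ is adjacent to at most $p(x)-1$ pendant components. The number of districts is thus at most $|X|+\sum_{x\in X}(p(x)-1)=p(X)$.
\end{proof}

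\noindent\textbf{Phase III: Splitting.}
Given a partition into $\hat k\le k$ districts, take a spanning tree of each district. These trees have $n-\hat k\ge k-\hat k$ edges in total. Delete any $k-\hat k$ of the edges, and output the vertex sets of the $k$ resulting trees. Singleton districts are unaffected.

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
Run the three phases; if $X$ is empty, replace Phase~II by the partition with the single district $V$. We have $|X|\ge\lfloor\wopt/(c+2)\rfloor$. This is trivial if $\wopt=0$, and otherwise follows from Lemma~\ref{lem:cheap} with $w=\wopt$ and $t=\lfloor\wopt/(c+2)\rfloor$. Since $p(X)\le k$, Lemma~\ref{lem:isolate} and Phase~III give exactly $k$ districts, of which at least
\[
\frac{|X|}{6}\;\ge\;\frac16\left\lfloor\frac{\wopt}{c+2}\right\rfloor\;\ge\;\left\lfloor\frac{\wopt}{6c+12}\right\rfloor
\]
are blue singletons.

For the running time, recall that $G$ has $O(n)$ edges. Its blocks, that is, its bridges and maximal $2$-connected subgraphs, can be listed in linear time by depth-first search~\cite{HT73}. Two edges $vx$ and $vy$ lie in the same block exactly when $x$ and $y$ lie in the same component of $G-v$. So $p(v)-1$ is the number of blocks containing $v$. Prices lie in $\{1,\dots,n\}$ and can be bucket sorted.

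In Phase~II, one graph search finds the components of $G-X$ and their neighbors, and a radix sort removes repeated pairs $x_Ky_K$. To find $S$, we maintain the degrees in $H$ and a list of the vertices of degree at most five, at constant cost per deleted vertex or edge. Phase~III takes two more graph searches. The total time is $O(n)$.
\end{proof}

We remark that the same algorithm recovers Lemma~4.3 of~\cite{DDNRV24} with $18$ in place of $845$. Indeed, if the $w$ winning districts in Lemma~\ref{lem:cheap} are singletons, they have exactly $|B|$ vertices, so the proof holds with $1$ in place of $c$. Hence, if a connected planar graph has a partition into $k$ districts with $w$ blue singletons, the algorithm finds one with at least $\lfloor w/18\rfloor$.

\section{An Extension to Disconnected Planar Graphs}\label{sec:disconnected}

Singleton districts do not suffice in a disconnected graph. If $G$ consists of $k$ disjoint edges and every vertex is blue, then the only partition into $k$ districts wins them all and has no singleton. Winning districts that are whole components are, however, easy to find separately.

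\begin{theorem}\label{thm:general}
In any unweighted planar graph, a $(k,\lfloor \wopt/(12c+25)\rfloor)$-partition can be computed in time $O(n)$.
\end{theorem}

\begin{proof}
Let $G$ have $q$ components. We compute two partitions and return the one with more winning districts.

For the first, list the components that are themselves winning districts by non-decreasing size, and take the longest prefix with $\sum_C(|C|-1)\le n-k$. Take a spanning tree of every component of $G$. Of the $n-q$ tree edges, at least $k-q$ lie outside the prefix. Deleting $k-q$ such edges gives $k$ districts, which include all components of the prefix.

For the second, run Phase~I with budget $k-q$ to obtain a set $X$. Run Phase~II in each component that meets $X$, and make every other component a single district. By Lemma~\ref{lem:isolate}, this gives at most $q+p(X)\le k$ districts and at least $|X|/6$ blue singletons. Finish with Phase~III. Both partitions take linear time, as in Theorem~\ref{thm:connected}. Votes are tallied in one array of counters, clearing the used entries after each district.

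Now fix an optimal partition and put $s=\lfloor \wopt/(12c+25)\rfloor$. Its districts $D$ satisfy $\sum_D(|D|-1)=n-k$. So if at least $s$ of its winning districts are whole components, the prefix has at least $s$ members and the first partition suffices.

Otherwise, let $G'$ be the union of the components that the optimal partition divides. Say $G'$ has $q'$ components and $k'$ districts, of which $w'$ are winning. Then $w'>\wopt-s\ge 12(c+2)s$. Moreover $k'\ge 2q'$ and $k'-q'=k-q$, so $k'/2\le k-q$. Prices in $G'$ are the same as in $G$. By Lemma~\ref{lem:cheap} applied to $G'$, there are $6s$ blue vertices of total price at most
\[
\frac{6s\,(c+2)\,k'}{w'}\;\le\;\frac{k'}{2}\;\le\;k-q.
\]
Hence $|X|\ge 6s$, and the second partition wins at least $s$ districts.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Pricing vertices by their effect on connectivity reduces the approximation theorem for unweighted planar graphs to two short lemmas. We close with three questions. First, can the factor $(1+\epsilon)(2c+2)$ of~\cite{DDNRV24} be matched in linear time? The other two were raised in~\cite{DDNRV24}, and our proof does not answer them. Is there a polynomial time approximation scheme when $\wopt$ is large? And what can be guaranteed when the districts must have similar sizes, so that singletons are no longer available?

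\begin{thebibliography}{9}

\bibitem{BKN21}
M.~Bentert, T.~Koana and R.~Niedermeier.
The complexity of gerrymandering over graphs: Paths and trees.
arXiv:2102.08905, 2021.

\bibitem{CCDGHY26}
H.-L.~Chen, P.-Y.~Chou, P.~Dharangutte, J.~Gao, S.-E.~Huang and F.-Y.~Yu.
Packing compact subgraphs with applications to districting.
In \emph{Proc.\ FORC}, 2026. arXiv:2604.09522.

\bibitem{CLR18}
A.~Cohen-Zemach, Y.~Lewenberg and J.~S.~Rosenschein.
Gerrymandering over graphs.
In \emph{Proc.\ AAMAS}, 2018.

\bibitem{DGHY25}
P.~Dharangutte, J.~Gao, S.-E.~Huang and F.-Y.~Yu.
Hardness and approximation algorithms for balanced districting problems.
In \emph{Proc.\ FORC}, 2025. arXiv:2501.17277.

\bibitem{DDNRV24}
J.~Dippel, M.~Dupr\'e la Tour, A.~Niu, S.~Roy and A.~Vetta.
Gerrymandering planar graphs.
In \emph{Proc.\ AAMAS}, 2024. arXiv:2312.14721.

\bibitem{FLS22}
A.~Fraser, B.~Lavallee and B.~D.~Sullivan.
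Parameterized complexity of gerrymandering.
arXiv:2205.06857, 2022.

\bibitem{GJPRS21}
S.~Gupta, P.~Jain, F.~Panolan, S.~Roy and S.~Saurabh.
Gerrymandering on graphs: Computational complexity and parameterized algorithms.
arXiv:2102.09889, 2021.

\bibitem{HT73}
J.~Hopcroft and R.~Tarjan.
Algorithm 447: Efficient algorithms for graph manipulation.
\emph{Communications of the ACM}, 16(6):372--378, 1973.

\bibitem{IKKO19}
T.~Ito, N.~Kamiyama, Y.~Kobayashi and Y.~Okamoto.
Algorithms for gerrymandering over graphs.
In \emph{Proc.\ AAMAS}, 2019.

\end{thebibliography}

\end{document}
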